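# Dominant Strategy Elicitation for Preferences Single Peaked on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the preferences of a group of agents are single peaked on a tree, electing the Condorcet winner is strategyproof, and comparison queries can find this winner without revealing the full rankings. However, an adaptive protocol lets the answers of one agent shape the queries put to another, and truthful answering may then cease to be a dominant strategy. We ask how many queries it takes to keep it dominant. We consider an odd number $n$ of voters and randomized protocols that always find the winner from truthful answers.

Let $\chi$ be the number of queries needed to find the peak of one voter. We show that the query complexity is $\Theta(n\chi)$ on every tree. This holds even if voters see only their own queries and a lie may gain up to $1/(2n)$ in expected utility, with utilities in $[0,1]$. If the tolerated gain $\varepsilon\le 1$ is at least $100/n$, and $n\ge\chi\log\chi$, the complexity becomes $\Theta(n\Delta+\varepsilon^{-1}\log(\omega+1))$, where $\Delta$ is the maximum degree and $\omega$ is the diameter. Finally, on a path with $m$ candidates, deterministic dominant strategy protocols need $n(\log_2 m-1)$ queries, which is tight up to two queries per voter.

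## 1 Introduction

A group of agents choosing among many alternatives faces two obstacles. Complete rankings are expensive to collect, and agents may misreport them. Structured preferences help with both. If an odd number of preferences are single peaked on a tree, then a Condorcet winner exists [Dem82], and nobody gains by submitting a false ranking to the rule that elects it. The winner also depends only on the voters' peaks.

Dey and Misra [DM16] studied how many *comparison queries* are needed to find this winner. On a path with $m$ candidates, their algorithm locates each of the $n$ peaks by a separate binary search and makes $O(n\log m)$ queries. They proved this optimal among algorithms that do not interleave queries to different voters.

There is a tempting shortcut: locate the peak of one voter, and use it to decide what to ask the others. The shortcut has a strategic price. Take three voters on a path, the first far to the left and the second far to the right. The third is torn between two adjacent candidates in the middle and lets the way she is questioned settle the matter. The first voter controls that questioning. By reporting a different peak on the left, she may therefore change the winner in her favor. The voting rule is still strategyproof, but truthful answering is not a *dominant strategy* in the protocol.

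This leads to our question: *how many queries are needed to find the Condorcet winner if truthful answering must remain dominant, exactly or approximately?*

### 1.1 Our Contributions

Throughout, $n$ is odd. Protocols may be randomized and may interleave queries freely, but they must always be correct on truthful answers. A protocol is *$\varepsilon$-dominant* if no voter with utilities in $[0,1]$ can gain more than $\varepsilon$ in expectation by lying, however the others behave. We write $\chi$ for the number of queries needed to find one peak, $\Delta$ for the maximum degree, and $\omega$ for the diameter. Table 1 summarizes the results.

| Tree | $0\le\varepsilon\le 1/(2n)$ | $100/n\le\varepsilon\le1$ |
|---|---|---|
| Any tree | $\Theta(n\chi)$ | $\Theta(n\Delta+\varepsilon^{-1}\log(\omega+1))$ |
| Path | $\Theta(n\log m)$ | $\Theta(n+\varepsilon^{-1}\log m)$ |
| Complete binary tree | $\Theta(n\log m)$ | $\Theta(n+\varepsilon^{-1}\log\log m)$ |
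| Star | $\Theta(nm)$ | $\Theta(nm)$ |

*Table 1: Query complexity of $\varepsilon$-dominant protocols for odd $n$. The last column assumes $n\ge\chi\log\chi$. Without this assumption, our upper bound has an additional term $O(\chi\log n)$.*

- For $\varepsilon\le1/(2n)$, every $\varepsilon$-dominant protocol needs $n\chi/32$ queries, on every tree [Theorem 3]. Finding all the peaks separately is thus optimal up to a constant factor.
- For $\varepsilon\ge100/n$, we give an $\varepsilon$-dominant protocol with $O(n\Delta+\varepsilon^{-1}\log(\omega+1)+\chi\log n)$ queries [Theorem 1]. The first two terms are necessary on every tree [Theorems 2 and 3].
- On a path, deterministic $0$-dominant protocols need $n(\log m-1)$ queries, and $n\lceil\log m\rceil$ suffice [Theorem 4].

The case $\varepsilon=1$ imposes no incentive constraint. Hence, for $n\ge\max\{100,\chi\log\chi\}$, exact dominance multiplies the query complexity by $\Theta(\chi/\Delta)$. How this cost disappears depends on the tree. On a path it fades gradually as $\varepsilon$ grows. On a complete binary tree the complexity falls from $n\log m$ to $n\log\log m$ while $\varepsilon$ changes by only a constant factor. Beyond this threshold, the complexity is governed by maximum degree and diameter, two parameters that do not determine the cost of eliciting complete rankings [DM16].

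The threshold has a simple explanation. Moving one voter can change the distribution of the queries seen by a pivotal voter by at most $\varepsilon$. To carry the winner to arbitrary parts of a branching tree, we move about $n$ voters, so this constraint is effective when $\varepsilon n$ is small. Along a single path, most voters can be parked at the two ends, and moving about $1/\varepsilon$ voters is enough.

### 1.2 Related Work

Conitzer [Con09] studied comparison queries for single peaked preferences, and Dey and Misra [DM16] extended the study to trees. Their $\Omega(n\log m)$ bound restricts the order of the queries, whereas ours restricts incentives. Neither class of protocols contains the other. Without incentives, Gao et al. [GGK+93] showed that $\Theta(n+\log m)$ unary predicates are necessary and sufficient to find the largest of $n$ numbers from a universe of size $m$. Recent work on the cost of winner determination in other models includes [PDL26, SY26].

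The closest predecessor of our question is due to Conitzer and Sandholm [CS02]. They showed that elicitation can create new opportunities for manipulation. They also showed that *nondivulging* policies, in which the next query to a voter depends only on her own answers, create none, and remarked that this restriction can reduce efficiency. Our lower bounds apply to all dominant strategy protocols for the Condorcet winner, nondivulging or not.

Rubinstein et al. [RST+21] and Dobzinski, Ron and Vondrák [DRV22] proved exponential gaps in communication between ex-post and dominant strategy implementation for mechanisms with payments. From this literature we take the device of an opponent whose history-dependent strategy rewards a deviation. The lower bounds of [DRV22] concern deterministic mechanisms with public messages. We allow private queries, secret coins and approximate dominance, and we have no payments. We credit other borrowed techniques where we use them.

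Section 2 sets up the model. Section 3 gives the bounds for all trees, Section 4 sharpens them for paths, and Section 5 lists open problems.

## 2 Preliminaries

Let $T$ be a tree whose $m\ge2$ vertices are the candidates, and let there be $n=2k+1$ voters. We write $\log$ for the binary logarithm. A preference $\succ$ is a linear order of the candidates, and its top candidate $p$ is its *peak*. It is *single peaked on $T$* if $y\succ x$ whenever $y\ne x$ lies on the path from $p$ to $x$. All preferences in this paper are single peaked on $T$.

**Trees.** Deleting an edge leaves its two *sides*. Deleting a vertex leaves the *branches* at that vertex. An *edge query* asks a voter to compare the endpoints of an edge, and so reveals the side containing her peak. We use the following parameters.

- $\Delta$ is the maximum degree, $\omega$ is the diameter, and $L=\lceil\log(\omega+1)\rceil$.
- $\chi=\chi(T)$ is the least number of adaptive edge queries that identify an unknown peak in the worst case.

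The number $\chi$ is also known as the edge ranking number, and an optimal search strategy can be computed in polynomial time [LY01, Der08]. Clearly $\chi\ge\lceil\log m\rceil\ge L$, with equality on paths. Repeatedly querying all the edges at a centroid gives $\chi=O(\Delta\log m)$.

Direct each edge toward the side that contains a majority of the peaks. Some vertex $w$ is a sink. Each branch at $w$ contains at most $k$ peaks, so every edge points toward $w$. A voter whose peak is outside a branch prefers $w$ to everything in that branch, so $w$ is the Condorcet winner. Thus *the winner is the unique vertex on the majority side of every edge.*

**Problem Definitions and Known Results.** A *protocol* knows $T$, may toss secret coins, and adaptively asks voters to compare arbitrary pairs of candidates. It halts and outputs a candidate whatever answers it receives. If all answers are truthful, it must output the winner with probability one. Its *query complexity* is the expected number of queries under truthful answers, maximized over profiles.

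A voter observes only the sequence of queries put to her. A *strategy* specifies her answer as a function of this sequence so far. The *truthful* strategy answers according to her preference.

**Definition 1.** A protocol is *$\varepsilon$-dominant* if, for every voter $i$, every preference $\succ$ of $i$, all strategies of the other voters, every strategy $\sigma$ of $i$, and every candidate $c$,
$$\Pr[\text{output}\succeq c\text{ when } i \text{ uses }\sigma]\ \le\ \Pr[\text{output}\succeq c\text{ when } i\text{ is truthful}]+\varepsilon .$$
We write $Q_\varepsilon(T,n)$ for the infimum of the query complexities of $\varepsilon$-dominant protocols.

Equivalently, lying gains at most $\varepsilon$ in expectation for every utility function into $[0,1]$ that is consistent with $\succ$.

The following standard fact is the reason why the Condorcet rule is strategyproof.

**Lemma 1.** *Suppose each side of an edge $f$ contains exactly $k$ peaks of voters other than $i$. Then $i$ prefers the winner to every candidate on the side of $f$ that does not contain her peak.*

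*Proof.* Let $U$ be the side containing her peak $p$, and let $W$ be the path from $p$ to the endpoint of $f$ in $U$. An edge leaving $W$ either is $f$ or cuts off a part of $U$ that does not contain $p$. In both cases at most $k$ peaks lie beyond it. So the winner lies on $W$, which is part of the path from $p$ to any candidate outside $U$. ∎

**Observation 1.** *There is a deterministic $0$-dominant protocol with at most $n\chi$ queries.*

*Proof.* Run an optimal search strategy on each voter separately. This protocol is nondivulging [CS02], so every strategy amounts to naming a peak. Suppose a false report moves the winner from $w$ to $w'$. At any edge separating $w$ from $w'$, the other voters are split evenly and the liar's true peak is on the side of $w$. By Lemma 1 she prefers $w$. ∎

## 3 Results for Arbitrary Trees

### 3.1 Algorithmic Results

Our protocol uses only edge queries, and it skips a query whenever the voter's own earlier answers already determine her side. Consequently, the answers of a voter are consistent with some peak whatever strategy she uses. A *referendum* on an edge determines the side of every voter in this way. Its *result* is the majority side.

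We first show how to search along one path $P$. The *projection* of a vertex is the closest vertex of $P$. The projection of the winner is on the majority side of every edge of $P$, so it is the median of the projected peaks. We find it by randomized selection [Hoa61], taking pivots only from a short list of voters fixed in advance. The other voters then influence the search only through the results of referenda.

**Lemma 2.** *Let $P$ be a path in $T$, and let $v_1,\dots,v_h$ be independent, uniformly random voters, where $1\le h\le n$. The projection of the winner on $P$ can be found with $O(n+L\log n+Ln/h)$ expected queries, using only referenda and edge queries to the listed voters. Each step is determined by $P$, the list, the answers of the listed voters, and the results of earlier referenda.*

*Proof.* We maintain the subpath $I$ of $P$ consistent with the results of the referenda held by this procedure, and stop when $I$ is a single vertex. Call a voter *active* if her peak projects into $I$. Her own sides in those referenda determine whether she is active. A referendum on an edge of $I$ queries only active voters.

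For $t=1,\dots,h$, if $v_t$ is active, we find her projection $x$ by binary search and hold referenda on the at most two edges of $I$ at $x$. Afterwards either $I=\{x\}$ or $x\notin I$. When the list is exhausted, we finish with a binary search on $I$, using at most $L$ referenda.

Let $a_t$ be the number of active voters after $t$ entries of the list, with $a_t=0$ if we have stopped. Rank the voters by their projections, breaking ties in a fixed way. If we have not stopped, the active voters form an interval of ranks that contains $k+1$ and avoids $v_1,\dots,v_t$. Hence $a_t\le G^++G^-$, where $G^+$ and $G^-$ count the consecutive ranks avoiding $v_1,\dots,v_t$, going upward and downward from $k+1$ inclusive. For $0\le y\le n$ we have $\Pr[G^\pm\ge y]\le(1-y/n)^t$. Integrating gives
$$\mathbb E[a_t]\le\frac{2n}{t+1},\qquad \mathbb E[a_t^2]\le\frac{8n^2}{(t+1)(t+2)}.$$

Voter $v_{t+1}$ is active with probability $a_t/n$, and her step then costs at most $L+2a_t$ queries. The expected total is therefore at most
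$$\sum_{t=0}^{h-1}\frac{L\,\mathbb E[a_t]+2\,\mathbb E[a_t^2]}{n}+L\,\mathbb E[a_h]\ \le\ 2L(1+\ln h)+16n+\frac{2Ln}{h+1}.\qquad∎$$

It remains to find a path through the winner. The path from a fixed root to the peak of a random voter works with probability above $1/2$. Trying about $\log n$ voters would make failure rare, but it would give each voter an influence of about $(\log n)/n$. We instead question a panel of this size privately and act on only five of its peaks, chosen so that no member is likely to affect them.

**Theorem 1.** *For every tree $T$, odd $n$, and $100/n\le\varepsilon\le1$,*
$$Q_\varepsilon(T,n)=O(n\Delta+L/\varepsilon+\chi\log n).$$

*Proof.* For $n<300$ we use Observation 1. Otherwise let $q=\lceil10\ln n\rceil$, so that $5q\le n$, and let $h=\lfloor\varepsilon n/2\rfloor$. Root $T$ arbitrarily and fix a depth-first preorder of its vertices. Draw independently and uniformly a *panel* of $5q$ distinct voters, a *priority* order of all voters, and a list of $h$ voters as in Lemma 2. The protocol has three phases.

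1. Find the peak of each panel member separately, using an optimal search strategy. Sort the members by the preorder of their peaks, breaking ties by name, and cut the sorted sequence into five blocks of size $q$. The *hint* $y_\ell$ is the peak of the member of block $\ell$ with the highest priority.
2. For $\ell=1,\dots,5$, use Lemma 2 to find the projection $z_\ell$ of the winner on the path from the root to $y_\ell$. Hold referenda on all edges at $z_\ell$. If $z_\ell$ is on the majority side of each, output it and stop.
3. Run an optimal search strategy for $T$ with every edge query replaced by a referendum, and output the vertex found.

The output is always the winner. Under arbitrary strategies, it is the winner of every placement of peaks consistent with the answers.

*Query complexity.* Phase 1 makes at most $5q\chi$ queries. The hints are independent of the list, so Phase 2 makes $O(n\Delta+L\log n+L/\varepsilon)$ queries in expectation.

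The subtree rooted at the winner contains more than half of the peaks. By Hoeffding's inequality for sampling without replacement [Hoe63], the fraction of marked items in a sample of size $s$ falls at least $\delta$ below the population fraction with probability at most $e^{-2\delta^2s}$. Take $s=5q$ and $\delta=1/10$. With probability at least $1-1/n$, at least $2q$ panel members have their peaks in this subtree.

These members are consecutive in the sorted sequence, so they include a whole block $\ell$. The winner then lies on the path from the root to $y_\ell$, and Phase 2 outputs it. Phase 3 makes at most $n\chi$ queries, so it contributes at most $\chi$ in expectation. Since $L\le\chi$, the stated bound follows.

*Incentives.* Fix a voter $i$, her preference, a deviation, and the strategies of the others. We compare the truthful run and the deviating run on the same coins.

We first bound the probability that the hints differ, using the stability of min-wise sampling [Bro97]. They can differ only if $i$ is on the panel, which has probability $5q/n$. Condition on such a panel. The other members receive the same queries and report the same peaks in both runs. The two sorted sequences therefore differ only in the entry of $i$, and neither depends on the priorities.

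For each $\ell$, the two versions of block $\ell$ share $q-1$ members other than $i$, namely those in positions $(\ell-1)q+1,\dots,\ell q-1$ once $i$ is deleted. If the member of highest priority in each version is one of these, then $y_\ell$ is the same in both runs. This fails with probability at most $2/q$. So the hints differ with probability at most
$$\frac{5q}{n}\cdot5\cdot\frac2q=\frac{50}{n}\le\frac{\varepsilon}{2}.$$
Also, $i$ is on the list with probability at most $h/n\le\varepsilon/2$.

Suppose now that the hints agree and $i$ is not on the list. We claim that the deviation does not help her. After Phase 1, each step is determined by the hints, the list, the answers of the listed voters, and the results of earlier referenda. Whether a voter is skipped in a step depends only on her own answers. So if all referenda have the same results in both runs, the outputs agree.

Otherwise, let $f$ be the edge of the first referendum whose results differ. Up to and including this referendum, every voter other than $i$ has the same history in both runs. These voters must therefore be split evenly at $f$, and in the deviating run the result is the side not containing the true peak of $i$. The deviating output lies on that side. Apply Lemma 1 to a placement consistent with the truthful run in which $i$ has her true peak. It shows that she prefers the truthful output.

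The deviation thus improves the output for $i$ with probability at most $\varepsilon$, which implies the condition of Definition 1. ∎

### 3.2 Lower Bounds

A protocol may compare candidates that are far apart in $T$. We begin by choosing preferences for which such comparisons are no more informative than edge queries.

Give the edges distinct powers of two as lengths. Then no vertex is equidistant from two distinct vertices. Let $\succ_v$ rank the candidates by increasing distance from $v$. This preference is single peaked on $T$, and we say that a voter who holds it is *at $v$*. The midpoint of the path between distinct candidates $x$ and $y$ lies inside some edge $f$, and $x\succ_v y$ exactly when $v$ is on the side of $f$ containing $x$. We say that this comparison is *about $f$*. In particular, voters at adjacent vertices $a$ and $b$ give the same answer to every query that is not about $ab$.

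Our first bound needs no incentive constraint. It extends the bound for stars in [DM16].

**Theorem 2.** *For every tree $T$ and odd $n$, every protocol has query complexity at least $n\Delta/2$.*

*Proof.* Place all voters at a vertex $c$ of degree $\Delta$, and consider an edge $cu$. Suppose that, with positive probability, at most $k$ voters are queried about $cu$. Then some fixed set of $k+1$ voters avoids such queries with positive probability. Moving these voters to $u$ changes the winner but leaves those runs unchanged, a contradiction. So, almost surely, at least $k+1$ queries are made about each edge at $c$. ∎

We now bring in incentives. A *context* for voter $j$ places each of the other $2k$ voters at a vertex. It is *balanced* at an edge $e=ab$ if it has $k$ voters on each side of $e$. The winner is then $a$ when $j$ is at $a$, and $b$ when $j$ is at $b$. In either case $j$ is almost surely queried about $e$, since otherwise the two runs would coincide.

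The *$e$-view* of $j$ in such a context is the random sequence of queries put to her, up to and including the first query about $e$. It is the same whether she is at $a$ or at $b$. The next lemma says that this view reveals little about where the other voters are within their sides.

**Lemma 3.** *Consider an $\varepsilon$-dominant protocol and two contexts for $j$ that are balanced at $e$. Suppose that every voter is on the same side of $e$ in both, and that at most $r$ voters have different positions. Then the two $e$-views of $j$ have total variation distance at most $r\varepsilon$.*

*Proof.* We may move the voters one at a time, so assume $r=1$. Let $e=ab$. Let voter $i$ be at $p$ in the first context and at $p'$ in the second, both on the side of $a$, say.

Fix a set $S$ of views, and let $j$ use the following strategy. She answers according to $\succ_a$ until she receives her first query about $e$. From that query on, she answers according to $\succ_a$ if her view belongs to $S$, and according to $\succ_b$ otherwise. In either context, each run coincides with the truthful run in which $j$ is at $a$ or at $b$, respectively. So the output is $a$ if her view belongs to $S$, and $b$ otherwise.

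Let the true preference of $i$ be $\succ_p$. She prefers $a$ to $b$, and one of her strategies is to answer according to $\succ_{p'}$. Definition 1 with $c=a$ shows that the probability of $S$ in the second context exceeds its probability in the first by at most $\varepsilon$. This holds for every $S$. ∎

Lemma 3 will force the runs that end at two different edges to share queries about the edges between them. We next show that such overlaps require many queries. The hypothesis below has the form used in the classical adversary method [Aar06, LM08]. It is also an edge analogue of Golinsky's linear program for search with vertex queries, for which a rounding with loss two is known (see [SKZ25]).

For edges $e$ and $e'$, let $[e,e']$ be the edge set of the shortest path containing both. For a function $p$ on edges and a subtree or edge set $X$, let $p(X)$ be the sum of $p$ over the edges of $X$.

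**Lemma 4.** *Let $R$ be a tree with at least one edge. Suppose each edge $e$ has a nonnegative function $p_e$ on the edges of $R$, such that*
$$\sum_{f\in[e,e']}\min\{p_e(f),p_{e'}(f)\}\ge1\qquad\text{for all edges }e,e'\text{, equal or not.}\tag{1}$$
*Then $p_e(R)\ge\chi(R)/4$ for some edge $e$.*

*Proof.* Condition (1) passes to subtrees, and we use induction on the size of $R$. Since $p_e(e)\ge1$, we may assume $\chi(R)>4$.

For a vertex $s$, list its branches $R_1,R_2,\dots$ in nonincreasing order of $\chi$. We can search $R$ by querying the edges at $s$ in this order and then searching the branch found, if any. Hence $\chi(R)\le t+\chi(R_t)$ for some $t$.

*Case 1: for some $s$, this holds with $t\ge2$.* Then $\chi(R_i)\ge\chi(R)-t$ for all $i\le t$. Let $R_i^+$ consist of the edges of $R_i$ and the edge joining $R_i$ to $s$. Choose $e_i\in R_i^+$ with $p_{e_i}(R_i)\ge\chi(R_i)/4$. This is possible by induction, or trivially if $R_i$ is a single vertex.

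For distinct $i,l\le t$ we have $[e_i,e_l]\subseteq R_i^+\cup R_l^+$, so (1) gives $p_{e_i}(R_l^+)+p_{e_l}(R_i^+)\ge1$. Summing over all pairs, we find an $i\le t$ with
$$\sum_{l\le t,\ l\ne i}p_{e_i}(R_l^+)\ge\frac{t-1}{2}\ge\frac t4 .$$
Thus $p_{e_i}(R)\ge(\chi(R)-t)/4+t/4=\chi(R)/4$.

*Case 2: otherwise.* Every vertex has a branch $R'$ with $\chi(R')\ge\chi(R)-1$. Let each vertex select the edge leading to such a branch. There are more vertices than edges, so some edge $g$ is selected by both of its endpoints. Both sides $R_1,R_2$ of $g$ then satisfy $\chi(R_i)\ge\chi(R)-1>0$.

By induction, each $R_i$ has an edge $e_i$ with $p_{e_i}(R_i)\ge(\chi(R)-1)/4$. By (1),
$$\bigl(p_{e_1}(g)+p_{e_1}(R_2)\bigr)+p_{e_2}(R_1)\ge1 .$$
So one of the two functions has mass at least $1/2$ outside its own side, and its total exceeds $\chi(R)/4$. ∎

We now combine the two lemmas. To compare the runs that end at two different edges, we pass through a context in which one voter is pivotal at both.

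**Theorem 3.** *Let $T$ be any tree and let $n$ be odd.*

*(a) If $0\le\varepsilon\le1/(2n)$, then $Q_\varepsilon(T,n)\ge n\chi/32$.*

*(b) If $0<\varepsilon\le1$, then $Q_\varepsilon(T,n)\ge\min\{n,1/\varepsilon\}\cdot L/64$.*

*Proof.* For (a), let $R=T$ and $r=k$. For (b), let $R$ be a longest path of $T$, let $r=\min\{k,\lfloor1/(4\varepsilon)\rfloor\}$, and park $k-r$ voters permanently at each end of $R$. In both cases $2r\varepsilon\le1/2$, and each edge of $R$ has $k-r$ parked voters on either side.

We show that every $\varepsilon$-dominant protocol has query complexity at least $(r+1)\chi(R)/16$. This gives (a) because $k+1\ge n/2$. It gives (b) because there $\chi(R)=L$ and $r+1\ge\min\{n,1/\varepsilon\}/4$.

Split the voters who are not parked into fixed sets $A$ and $B$ of sizes $r+1$ and $r$. For each ordered pair $(a,b)$ of adjacent vertices of $R$, let $X_{ab}$ be the profile with $A$ at $a$ and $B$ at $b$. For every $j\in A$, the context of $j$ in $X_{ab}$ is balanced at $ab$. Let $c_{ab}(f)$ be the expected number of queries about $f$ on this profile. For $e=ab$ define
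$$p_e(f)=\frac{2}{r+1}\bigl(c_{ab}(f)+c_{ba}(f)\bigr).$$

We verify (1). It holds for $e=e'$ because every voter in $A$ is queried about $ab$ on $X_{ab}$. For $e\ne e'$, write $e=ab$ and $e'=a'b'$ so that $a,b,a',b'$ appear in this order on a path, possibly with $b=a'$. Fix $j\in A$. Let $F_j$ be the first edge of $[e,e']$ about which $j$ is queried. It is a function of her $e$-view when she is at $a$, and of her $e'$-view when she is at $a'$.

Let $Z$ be the context for $j$ with $A\setminus\{j\}$ at $a$ and $B$ at $b'$. It is balanced at both $e$ and $e'$. We pass from $X_{ab}$ to $X_{a'b'}$ in three steps.

1. Keep $j$ at $a$ and move $B$ from $b$ to $b'$, reaching $Z$. Nobody crosses $e$, so by Lemma 3 the distribution of $F_j$ changes by at most $r\varepsilon$.
2. Move $j$ from $a$ to $a'$. These vertices are on the same side of every edge outside $[e,e']$. The runs therefore coincide until $F_j$ is determined, and its distribution does not change.
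3. Keep $j$ at $a'$ and move $A\setminus\{j\}$ from $a$ to $a'$. Nobody crosses $e'$, so by Lemma 3 the distribution changes by at most $r\varepsilon$.

The distributions of $F_j$ on $X_{ab}$ and $X_{a'b'}$ thus have total variation distance at most $1/2$. Consequently,
$$\sum_{f\in[e,e']}\min\{c_{ab}(f),c_{a'b'}(f)\}\ \ge\ \sum_{j\in A}\sum_{f\in[e,e']}\min\Bigl\{\Pr_{X_{ab}}[F_j=f],\Pr_{X_{a'b'}}[F_j=f]\Bigr\}\ \ge\ \frac{r+1}{2}.$$
This proves (1).

By Lemma 4, some edge $ab$ satisfies $c_{ab}(R)+c_{ba}(R)\ge(r+1)\chi(R)/8$. On one of $X_{ab}$ and $X_{ba}$, the expected number of queries is at least half of this. ∎

The proof uses dominance only against mild opponents: all of them are truthful except one, who wavers between two adjacent peaks. It also applies if voters observe more than their own queries, since they can ignore the extra information.

**Corollary 1.** *Let $T$ be any tree and let $n$ be odd. For $0\le\varepsilon\le1/(2n)$ we have $Q_\varepsilon(T,n)=\Theta(n\chi)$. For $100/n\le\varepsilon\le1$ and $n\ge\chi\log\chi$ we have $Q_\varepsilon(T,n)=\Theta(n\Delta+L/\varepsilon)$. All implied constants are absolute.*

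*Proof.* The first claim follows from Observation 1 and Theorem 3(a). The second follows from Theorems 1, 2 and 3(b) once we check that $\chi\log n=O(n)$. If $n\ge\chi^2$, then $\chi\log n\le\sqrt n\log n$. Otherwise $\chi\log n\le2\chi\log\chi\le2n$. ∎

The remaining rows of Table 1 are special cases. For instance, a complete binary tree has $\Delta\le3$, $\chi=\Theta(\log m)$ and $\omega=\Theta(\log m)$.

## 4 Deterministic Protocols on Paths

For ordinary single peaked profiles and deterministic protocols, we can also determine the leading constant. The idea is that, once the other voters are split evenly into a left and a right group, Lemma 3 ties the remaining voter to one fixed search tree. That search tree may depend on the split, so our adversary makes the split independent of the winner's location.

**Theorem 4.** *Let $T$ be a path with $m$ vertices and let $n$ be odd. Every deterministic $0$-dominant protocol has query complexity at least $n(\log m-1)$.*

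*Proof.* Fix a voter $j$. A *split* $\tau$ designates $k$ of the other voters as left and $k$ as right. Consider the context that places these two groups at the respective ends of $T$. It is balanced at every edge. In this context, the queries to $j$ form a binary decision tree, which branches on her answers.

For each edge $e$, her $e$-view is the sequence of queries from the root to some node whose query is about $e$. Let $d_{j,\tau}(e)$ be its length. Different edges give different nodes, and at most $2^{t-1}$ nodes correspond to views of length $t$. Hence
$$\sum_e d_{j,\tau}(e)\ \ge\ \sum_{t=2}^{m}\lceil\log t\rceil\ =\ m\lceil\log m\rceil-2^{\lceil\log m\rceil}+1\ \ge\ (m-1)(\log m-1).\tag{2}$$
The last step uses $2^\theta\le1+\theta$ for $\theta=\lceil\log m\rceil-\log m\in[0,1]$.

Let $e=ab$, with $a$ on the left. By Lemma 3 with $\varepsilon=0$, the $e$-view of $j$ is unchanged if the left group moves to $a$ and the right group moves to $b$.

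Let $s$ be a word consisting of $k$ letters $a$ and $k$ letters $b$. We define a profile $Y(e,s)$, with all voters at $a$ or $b$, by simulating the protocol. Queries not about $e$ have the same answer at both positions. When a voter is first queried about $e$, we place her at the next unused letter of the word $sa$. Voters never queried about $e$ receive the remaining letters in order of name.

Define $Y_j(e,s)$ in the same way, except that $j$ is placed at $a$ without using a letter, and the others use the word $s$. The context of $j$ in $Y_j(e,s)$ is balanced at $e$. Call its split $\tau_j(e,s)$. The two simulations coincide until $j$ receives her first query about $e$. So $j$ receives at least $d_{j,\tau_j(e,s)}(e)$ queries on $Y(e,s)$.

For fixed $j$ and $e$, the map $s\mapsto\tau_j(e,s)$ is injective. Indeed, the split determines the profile $Y_j(e,s)$, and running the protocol on that profile recovers $s$. There are $\binom{2k}{k}$ words and equally many splits, so the map is a bijection.

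Now choose $e$ and $s$ uniformly and independently. For each $j$, the split $\tau_j(e,s)$ is uniform and independent of $e$. By (2), voter $j$ receives at least $\log m-1$ queries in expectation on $Y(e,s)$. Summing over the voters shows that some profile costs at least $n(\log m-1)$ queries. ∎

Separate binary searches, as in the algorithm of [DM16], use at most $n\lceil\log m\rceil$ queries. Among deterministic dominant strategy protocols, they are therefore within two queries per voter of the optimum.

## 5 Conclusions and Future Work

For an odd number of voters, we have shown that finding the Condorcet winner in dominant strategies costs as much as finding every peak, up to a constant factor, on every tree. For large electorates, tolerating a gain of at least $100/n$ reduces the cost to a function of the maximum degree, the diameter and the tolerance.

Several questions remain. We do not know how the complexity behaves for $\varepsilon$ between $1/(2n)$ and $100/n$, or whether the term $\chi\log n$ in Theorem 1 is needed for small electorates. For even $n$, our upper bounds apply after setting one voter aside as in [DM16], but our lower bounds do not cover arbitrary ways of choosing among weak Condorcet winners. It would also be interesting to allow protocols that err with small probability, or questions more general than comparisons.

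## References

[Aar06] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing* 35, 2006.

[Bro97] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[Con09] V. Conitzer. Eliciting single-peaked preferences using comparison queries. *Journal of Artificial Intelligence Research* 35, 2009.

[CS02] V. Conitzer and T. Sandholm. Vote elicitation: complexity and strategy-proofness. *AAAI*, 2002.

[Dem82] G. Demange. Single-peaked orders on a tree. *Mathematical Social Sciences* 3, 1982.

[Der08] D. Dereniowski. Edge ranking and searching in partial orders. *Discrete Applied Mathematics* 156, 2008.

[DM16] P. Dey and N. Misra. Elicitation for preferences single peaked on trees. arXiv:1604.04403, 2016.

[DRV22] S. Dobzinski, S. Ron and J. Vondrák. On the hardness of dominant strategy mechanism design. *STOC*, 2022. arXiv:2206.00334.

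[GGK+93] F. Gao, L. Guibas, D. Kirkpatrick, W. Laaser and J. Saxe. Finding extrema with unary predicates. *Algorithmica* 9, 1993.

[Hoa61] C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM* 4, 1961.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[LM08] S. Laplante and F. Magniez. Lower bounds for randomized and quantum query complexity using Kolmogorov arguments. *SIAM Journal on Computing* 38, 2008.

[LY01] T. W. Lam and F. L. Yue. Optimal edge ranking of trees in linear time. *Algorithmica* 30, 2001.

[PDL26] É. de Panafieu, F. Durand and J. Lang. The communication complexity of instant-runoff voting. arXiv:2605.23743, 2026.

[RST+21] A. Rubinstein, R. Saxena, C. Thomas, S. M. Weinberg and J. Zhao. Exponential communication separations between notions of selfishness. *STOC*, 2021.

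[SKZ25] Y. Sadeh, H. Kaplan and U. Zwick. Search trees on trees via LP. arXiv:2501.17563, 2025.

[SY26] N. Shah and Z. Yu. The art of calling the winner by asking just enough questions: competitive preference elicitation with next-best queries. arXiv:2608.29087, 2026.
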